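# Double Thompson Sampling Attains Square-Root Bayesian Regret in Preferential Optimization, However Sharp the Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to optimize from pairwise preferences is to draw two utilities independently from the posterior and compare their maximizers. Existing kernel guarantees for rules of this kind grow with the information gain and with a curvature constant that is exponential in the range of the utility. We show that the Bayesian regret of the exact rule depends on neither. For every Matérn prior, of any smoothness and in any dimension, the regret is $\tilde O(\sqrt T)$, and no policy has a smaller exponent. The steepness of the link enters only through logarithms. This follows from a theorem for arbitrary priors on locally linear utilities. We also show that the number two matters: with $q\ge3$ independent draws and winner feedback, the regret can be $\Omega(T^{1-1/q})$.

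## 1 INTRODUCTION

In Bayesian Optimization from Human Feedback (BOHF), a learner proposes two actions and is told which one a noisy judge prefers. Lazzaro et al. (2026) advocate Thompson Sampling (TS) for this problem. Their algorithm, PF-TS, maximizes two independent draws from an inflated Gaussian surrogate. For a utility in a reproducing kernel Hilbert space (RKHS), they prove regret $\tilde O(\beta_T\sqrt{T\Gamma(T)})$, where $\Gamma(T)$ is the maximum information gain.

The multiplier $\beta_T$ grows like $\sqrt{\kappa\Gamma(T)}$, where $\kappa$ is the largest inverse slope of the link. This leaves two gaps. For Matérn kernels with smoothness $\nu\le d/2$, the bound is not sublinear. For the logistic link, $\kappa$ is exponential in the range of the utility, so the guarantee deteriorates as the judge becomes more reliable.

The second gap reflects a real difficulty. A reliable judge reveals little beyond the sign of a utility difference, and two independent draws make no attempt to produce a close contest. We ask whether the rule is efficient nonetheless, and show that it is. With the exact posterior, any Matérn prior and a link of slope $L$,

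$$\mathbb E R(T)\le \sqrt T\,\mathrm{polylog}(LT).\tag{1}$$

### 1.1 Contributions

(i) We bound the regret of double TS for any prior whose utilities are approximately linear on a few cells near their maximum, at every scale (Theorem 1). The bound has no curvature constant.

(ii) We verify this condition for all Matérn and Squared Exponential (SE) priors, which gives (1) (Theorem 2). For every Matérn prior, we prove that the exponent $1/2$ is optimal among all policies (Theorem 3).

(iii) Lazzaro et al. suggest one-out-of-many queries as a next step. We show that the direct extension of TS to such queries can be polynomially worse than double TS (Theorem 4).

### 1.2 Application and Scope

Variants of double TS are used to collect feedback for language models (Dwaracherla et al., 2024) and to search with model judges (Karlekar et al., 2026). Such judges may be nearly deterministic, which is the regime where $\kappa$ is largest.

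Our guarantees average over the prior and assume exact posterior sampling. They do not replace worst-case bounds over an RKHS ball, where $\sqrt T$ regret is impossible for Matérn kernels even with scalar feedback (Scarlett et al., 2017). We have not optimized the logarithmic factors.

### 1.3 Related Work

**Bayesian Optimization with Scalar Feedback.** The standard Bayesian bound for TS is $\tilde O(\sqrt{T\Gamma(T)})$ (Russo and Van Roy, 2014). Rates near $\sqrt T$ are known for smooth one-dimensional priors (Scarlett, 2018) and for Brownian motion (Wang et al., 2022). They also hold with high probability for sufficiently smooth Matérn priors (Iwazaki, 2025; Takeno and Iwazaki, 2026). We know of no expected-regret bound of this order for all $\nu$ and $d$, even with scalar feedback.

**Dueling Bandits.** Selecting both actions by posterior sampling goes back to Wu and Liu (2016), Sui et al. (2017) and Novoseller et al. (2020). Li et al. (2024) obtain $\tilde O(d\sqrt T)$ regret for bounded linear utilities with an optimistically tilted posterior. Chen et al. (2025) achieve polynomial dependence on the utility range through a special exploration bonus. Ben Yahmed et al. (2026) and Zhang et al. (2026) also address the dependence on $\kappa$. To our knowledge, none of these analyses removes it for plain posterior sampling.

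**Bayesian Optimization with Preference Feedback.** The RKHS bounds of Xu et al. (2024), Pásztor et al. (2024) and Kayal et al. (2025) have orders $(T\Gamma(T))^{3/4}$, $\Gamma(T)\sqrt T$ and $\sqrt{T\Gamma(T)}$, respectively. The last uses batches and removes $\kappa$ for sufficiently large $T$.

**Techniques.** Measuring information about a quantized utility follows Russo and Van Roy (2016) and Dong and Van Roy (2018). Inferring comparisons from differences of sorted neighbors is due to Kane et al. (2017). Counting near-optimal cells is the idea behind zooming (Kleinberg et al., 2008). Theorem 3 adapts the translation argument of Scarlett (2018).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 BOHF Framework

Let $\mathcal X$ be a compact metric space. For continuous $f:\mathcal X\to\mathbb R$, a fixed measurable rule selects a maximizer $x_f$. The *gap* is $g_f(x)=f(x_f)-f(x)$. The true utility $F$ is drawn from a known prior.

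In round $t$ the learner selects $(x_t,x'_t)$. It observes $y_t\in\{-1,1\}$, which equals $1$ with probability $\mu(F(x_t)-F(x'_t))$. Write $\psi=2\mu-1$. The regret used by Lazzaro et al. is then

$$R(T)=\frac14\sum_{t=1}^T\big[\psi(g_F(x_t))+\psi(g_F(x'_t))\big].$$

### 2.2 Preliminaries and Assumptions

**Assumption 1.** The known function $\psi:\mathbb R\to[-1,1]$ is odd, nondecreasing, concave on $[0,\infty)$, and $L$-Lipschitz for some $L\ge1$.

This covers logistic and probit links at every positive noise level. It implies $\psi(au)\ge a\psi(u)$ for $u\ge0$ and $a\in[0,1]$.

Fix $T\ge2$, positive integers $N,K,D$, and $B\ge1$. Put

$$\ell=\log(2BDKLT),\qquad m=\lceil10^4D\ell\rceil,\qquad \eta=\frac1{200\sqrt m}.$$

Let $\mathbb D$ be the set of powers of two in $[1/(32LT),2B]$, and let $J=|\mathbb D|\le7\ell$.

**Assumption 2 (local linearity).** There are a set $\mathcal G$ of prior probability at least $1-1/T$, a map $\phi:\mathcal X\to\mathbb R^D$ with $\|\phi\|\le1$, and, for each $\Delta\in\mathbb D$, a partition $\mathcal P_\Delta$ of $\mathcal X$ into at most $K$ cells. All are measurable. Every $f\in\mathcal G$ satisfies $g_f\le B$ and, for every $\Delta\in\mathbb D$:

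1. At most $N$ cells of $\mathcal P_\Delta$ meet $\{g_f\le\Delta\}$. We call these cells *active*.
2. On each active cell, $|g_f-\langle\theta,\phi\rangle|\le\eta\Delta$ for some $\theta$ with $\|\theta\|\le B$.

These objects appear only in the analysis.

### 2.3 Preference Prediction and Uncertainty

We attach a finite *summary* $\omega(f)$ to each utility. For each $\Delta\in\mathbb D$, fix an $\eta\Delta$-net of the ball of radius $B$ and an $(\eta\Delta/B)$-net of the unit ball, each of size at most $(3B/(\eta\Delta))^D$. For $f\in\mathcal G$, the summary records, at each scale:

- the active cells, and which one contains $x_f$;
- for each active cell, the first net point $\hat\theta$ with $|g_f-\langle\hat\theta,\phi\rangle|\le2\eta\Delta$ on that cell;
- a point of the second net nearest to $\phi(x_f)$.

All $f\notin\mathcal G$ share one additional summary. The set $\Omega$ of summaries satisfies

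$$H:=\log(T|\Omega|)\le CND\ell^2 .$$

**Lemma 1.** Let $f,f',h,h'\in\mathcal G$ with $\omega(f)=\omega(f')$ and $\omega(h)=\omega(h')$, and let $\Delta\in\mathbb D$.

(a) If $g_f(x)\le\Delta$, then $|g_f(x)-g_{f'}(x)|\le4\eta\Delta$.

(b) If $g_f(x_h)\le\Delta$, then $g_{f'}(x_{h'})\le2\Delta$.

*Proof.* In (a), the cell of $x$ is active for both functions, with the same $\hat\theta$. In (b), $x_h$ and $x_{h'}$ lie in one such cell, and $|\langle\hat\theta,\phi(x_h)-\phi(x_{h'})\rangle|\le2\eta\Delta$. ∎

Let $\mathcal F_t$ be the history before round $t$, let $\pi_t$ be the posterior, and let $p_t$ be the law of $x_f$ for $f\sim\pi_t$. Let $\bar\psi_t(x,x')$ be the posterior mean of $\psi(F(x)-F(x'))$. Let $\psi_t^f(x,x')$ be the same mean, conditioned also on $\omega(F)=\omega(f)$. Define

$$\iota_t(f)=\mathbb E_{(x,x')\sim p_t\otimes p_t}\big(\psi_t^f(x,x')-\bar\psi_t(x,x')\big)^2,\qquad I_t(E)=\mathbb E_{f\sim\pi_t}[\iota_t(f)\mid f\in E].$$

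We write $I_t$ for the unconditional mean of $\iota_t$.

## 3 THOMPSON SAMPLING WITH THE EXACT POSTERIOR

**Algorithm 1: Double TS.** For $t=1,\dots,T$:

1. Draw $f_t$ and $f'_t$ independently from $\pi_t$.
2. Query $x_t=x_{f_t}$ and $x'_t=x_{f'_t}$, even if they coincide.
3. Update the posterior by Bayes' rule.

This is the selection rule of PF-TS, with the posterior in place of the surrogate. It is symmetric and fully sequential, and it has no tuning parameter.

## 4 ANALYSIS

### 4.1 Neighbors as anchors

PF-TS rests on the fact that a utility difference can be measured against any anchor. We sort sampled actions and anchor each one at a nearby predecessor. A locally linear utility then usually cannot promote its own maximizer without disturbing the order of other actions.

**Proposition 1.** Let $n=4JNm$ and $\Delta'\in\mathbb D$. Take any sequence $f_1,\dots,f_n\in\mathcal G$, with maximizers $x_i$ and gap functions $g_i$. At least one of the following holds.

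(a) At least $n^2/32$ pairs $k<i$ satisfy $g_i(x_k)\le\Delta'$.

(b) For at least $n/4$ indices $i$, there are $s'<s\le k<i$ such that

$$M:=\max_{j\le k}g_i(x_j)>\Delta'\qquad\text{and}\qquad g_i(x_{s'})-g_i(x_s)\ge\frac{M}{3\sqrt m}.$$

The proof is in Appendix A.

### 4.2 The performance of double TS

**Theorem 1.** Under Assumptions 1 and 2, double TS satisfies

$$\mathbb ER(T)\le C\,N^2D^{5/2}\,\ell^6\sqrt T$$

for an absolute constant $C$.

**Proof sketch.** Consider any subpopulation of the posterior. By Proposition 1, either its members often approve of each other's actions, or duels between those actions are informative. Approval is itself informative when the true utility considers the same actions poor.

The difficulty is that a subpopulation of mass $\rho$ can cause regret $\rho$ while contributing only $\rho^3$ to the average information. We therefore bound information *conditionally on the subpopulation*, uniformly over a finite family of subpopulations. This removes one factor of $\rho$. A recursion over scales completes the argument in Appendix B.

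**Corollary 1.** Let $F=\langle\theta,\phi\rangle$, where $\phi$ maps continuously into the unit ball of $\mathbb R^D$ and $\theta$ has any prior on the ball of radius $B$. Under Assumption 1,

$$\mathbb ER(T)\le CD^{5/2}\sqrt T\log^6(2BDLT).$$

*Proof.* Append a constant feature, renormalize, and take $N=K=1$. ∎

We do not claim that the power of $D$ is optimal. For Gaussian process priors it costs only logarithms.

**Theorem 2.** Let $\mathcal X\subseteq[0,1]^d$ be compact, let $F$ be a centered Gaussian process, and let Assumption 1 hold. Double TS satisfies

$$\mathbb ER(T)\le\begin{cases}C\sqrt T\,\log^{8+3d/\nu}(2LT)&\text{for a Matérn kernel with any }\nu>0,\\[2pt] C\sqrt T\,\log^{6+5d/2}(2LT)&\text{for an SE kernel.}\end{cases}$$

The constant $C$ depends only on the kernel and $d$.

The proof is in Appendix C. Its main step shows that, at each scale, only logarithmically many cubes compete for the maximum of a Matérn path.

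**Remark 1.** Scaling the utility is equivalent to scaling the argument of the link. The dependence on the prior amplitude is therefore also polylogarithmic. Moreover, $g_F\le\psi(g_F)\max(1,\sup g_F)/\psi(1)$. So Theorem 2 also bounds the regret measured in utility, up to a factor $O(\sqrt{\log T}/\psi(1))$.

## 5 LOWER BOUNDS

### 5.1 Optimality of the exponent

**Theorem 3.** Let $\mathcal X=[0,1]^d$, with any centered Matérn prior and the logistic link. For every $\varepsilon>0$ and all sufficiently large $T$, every policy has $\mathbb ER(T)\ge T^{1/2-\varepsilon}$.

### 5.2 One-out-of-many feedback

Suppose the learner shows the maximizers of $q$ independent posterior draws. The judge selects one of the $q$ slots, with probability proportional to $e^{F(x)}$. The regret of a round is the average of $\mu(g_F(x))-1/2$ over the slots, with $\mu$ logistic. For $q=2$ this is our setting.

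**Theorem 4.** For all $q,T\ge2$, there is a prior on linear utilities in dimension three, with $\|\phi\|\le1$ and $\|\theta\|\le C(qT)^3$, on which TS with $q$ draws has Bayesian regret at least $T^{1-1/q}/400$.

On the same prior, double TS has regret $O(\sqrt T\log^6(qT))$ by Corollary 1. Extra draws hurt because poor actions are ranked against each other only when no good action is shown. Both theorems are proved in Appendix D.

## 6 CONCLUSION

Comparing the maximizers of two independent posterior draws attains the optimal Bayesian regret exponent for every Matérn prior. It needs no inflation or batching, and a sharp link costs only logarithmic factors. The optimal dependence on dimension for arbitrary priors remains open, as does the effect of approximate posterior sampling.

# Appendix

## A Proof of Proposition 1

**Grouping.** Let $\sigma_k$ be the smallest $\Delta\in\mathbb D$ with $\Delta\ge\Delta'$ such that some $h\in\mathcal G$ has $g_h\le\Delta$ on all of $x_1,\dots,x_k$. It exists because gaps are at most $B$.

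The points $x_k$ with $\sigma_k=\Delta$ lie in at most $N$ cells of $\mathcal P_\Delta$. To see this, apply Assumption 2 to the function $h$ belonging to the last such $k$. Classifying indices by scale and cell therefore gives at most $JN$ classes. Cut each class into groups of exactly $m$ indices and discard the remainder. At most $JNm=n/4$ indices are discarded.

**Predictable indices.** Fix a group $k_1<\dots<k_m$ of scale $\Delta$. For $j\ge2$, set

$$z_j=\phi(x_{k_j})-\phi(x_{k_{j-1}}),\qquad V_j=(\Delta/B)^2I+\sum_{2\le l<j}z_lz_l^\top .$$

Call $k_j$ *predictable* if $\|z_j\|_{V_j^{-1}}\le1/8$. As in the elliptical potential argument (Abbasi-Yadkori et al., 2011), every other $j\ge2$ multiplies the determinant by more than $65/64$. Bounding the determinant through the trace, the number of such $j$ is at most

$$65D\log\big(1+4096(m/D)(BLT)^2\big)\le1040D\ell\le m/4-1 .$$

Hence at least $9n/16>n/2$ of all indices are predictable.

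**An inversion.** Let $i=k_j$ be predictable, and let $k=k_{j-1}$ be its predecessor. Write

$$v_s=g_i(x_s),\qquad M_s=\max_{s'\le s}v_{s'},\qquad e_s=M_s-v_s,\qquad M=M_k .$$

Suppose that $M>\Delta'$. Then $\Delta<2M$. This is immediate if $\Delta=\Delta'$, and otherwise it follows from the minimality of $\sigma_k=\Delta$.

Let $e=(e_{k_l})_{l<j}$ and $u=(v_{k_l}-v_{k_{l-1}})_{2\le l<j}$. The increments of $(M_{k_l})_{l<j}$ are nonnegative and sum to at most $M$. Thus $\|u\|\le M+2\|e\|$.

The cell of the group contains $x_i$, so it is active for $f_i$. Let $\theta$ approximate $g_i$ there. Since $v_i=0$,

$$\begin{aligned}M-\|e\|\le v_k&\le|\langle\theta,z_j\rangle|+2\eta\Delta\le\tfrac18\|\theta\|_{V_j}+2\eta\Delta\\&\le\tfrac18\big(\Delta+\|u\|+2\eta\Delta\sqrt m\big)+2\eta\Delta\le\tfrac12M+\tfrac14\|e\|.\end{aligned}$$

So $\|e\|\ge2M/5$, and some coordinate of $e$ is at least $M/(3\sqrt m)$. This is the inversion required in (b).

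If (b) fails, at least $n/4$ predictable indices therefore have $M\le\Delta'$. Each supplies $k$ pairs for (a), and their predecessors $k$ are distinct. The total is at least $(n/4)^2/2=n^2/32$. ∎

## B Proof of Theorem 1

**Structure of the proof.** Section B.1 converts Proposition 1 into an information inequality. Section B.2 bounds the total information conditionally on rare events. Sections B.3 and B.4 control a single round, and Section B.5 sums over rounds and scales. All constants $C$ here are absolute.

### B.1 Approval or information

**Lemma 2.** For $E\subseteq\mathcal G$ with $\pi_t(E)>0$, and $\Delta'\in\mathbb D$ with $\psi(\Delta')>0$,

$$\pi_t(E)^2\le32\,(\pi_t\otimes\pi_t)\{(f,h)\in E^2:g_f(x_h)\le\Delta'\}+\frac{576mn^2}{\psi(\Delta')^2}\,I_t(E).$$

*Proof.* Draw $f_1,\dots,f_n$ independently from $\pi_t(\cdot\mid E)$. Since $\bar\psi_t$ is antisymmetric, we can form a tournament on the indices in which $a\to b$ implies $\bar\psi_t(x_a,x_b)\ge0$.

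In a tournament, a vertex of largest in-degree is reachable from every other vertex in at most two steps (Landau, 1953). Indeed, a vertex that failed to reach it would have larger in-degree. Put such a vertex last, delete it, and repeat. After relabeling, whenever $s'<s$ there is a path of at most two edges from $s'$ to $s$ inside $\{1,\dots,s\}$.

Apply Proposition 1 in this order. For an index $i$ as in (b), one edge $a\to b$ of the path from $s'$ to $s$ satisfies

$$g_i(x_a)-g_i(x_b)\ge M/(6\sqrt m).$$

Here $a,b<i$, and both gaps are at most $M$. Apply Lemma 1(a) at the scale in $[M,2M)$. For every utility with the same summary as $f_i$, this difference is at least

$$M/(6\sqrt m)-16\eta M\ge\Delta'/(12\sqrt m).$$

Hence $\psi_t^{f_i}(x_a,x_b)\le-\psi(\Delta')/(12\sqrt m)$, whereas $\bar\psi_t(x_a,x_b)\ge0$. In either case of the proposition,

$$1\le\frac{32}{n^2}\sum_{i\ne k}\mathbf 1\{g_i(x_k)\le\Delta'\}+\frac{576m}{n\,\psi(\Delta')^2}\sum_{i,a,b\text{ distinct}}\big(\psi_t^{f_i}-\bar\psi_t\big)^2(x_a,x_b).$$

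The right side is invariant under relabeling, so we may take its expectation with independent $f_i$. The law of each $x_a$ is at most $p_t/\pi_t(E)$. Each term of the last sum thus has mean at most $I_t(E)/\pi_t(E)^2$. Multiplying by $\pi_t(E)^2$ proves the lemma. ∎

### B.2 Information conditional on rare events

Call a set $S$ of utilities *summarized* if membership depends only on $\omega(f)$. Put $\tilde I_t(S)=I_t(S)$ if $\pi_t(S)\ge1/T$, and $\tilde I_t(S)=0$ otherwise.

**Lemma 3.** We have $\mathbb E\sum_{t\le T}I_t\le2H$. For any fixed family $\mathcal A$ of at most $2|\Omega|$ summarized sets,

$$\mathbb E\max_{S\in\mathcal A}\sum_{t\le T}\tilde I_t(S)\le CH^2 .$$

*Proof.* Let $w_t$ be the posterior probability of the true summary $\omega(F)$. By Bayes' rule,

$$\frac{w_{t+1}}{w_t}=\frac{1+y_t\psi_t^F(x_t,x'_t)}{1+y_t\bar\psi_t(x_t,x'_t)}.$$

Given $\mathcal F_t$, the queried pair has law $p_t\otimes p_t$ and is independent of $F$. Pinsker's inequality gives

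$$\mathbb E\big[\log(w_{t+1}/w_t)\mid\mathcal F_t,\omega(F)\big]\ge\tfrac12\iota_t(F).$$

Fix a summarized set $S$ of positive prior probability. Write $\mathbb P_S$ and $\mathbb E_S$ for conditioning on $F\in S$, so that $\mathbb E_S[\iota_t(F)\mid\mathcal F_t]=I_t(S)$. At a stopping time $\tau$ with $\pi_\tau(S)\ge1/T$, telescoping and $w_{T+1}\le1$ give

$$\mathbb E_S\Big[\sum_{t=\tau}^T\tilde I_t(S)\,\Big|\,\mathcal F_\tau\Big]\le2\,\mathbb E_S[\log(1/w_\tau)\mid\mathcal F_\tau]\le2\log\frac{|\Omega|}{\pi_\tau(S)}\le2H.\tag{2}$$

The bound $2H$ holds at every stopping time, because the summands vanish until $\pi_t(S)\ge1/T$. Taking $S$ to be all utilities proves the first claim.

Let $\tau_j$ be the first round in which the partial sum of $\tilde I_t(S)$ exceeds $4Hj$. If $\tau_{j+1}\le T$, then $\sum_{t=\tau_j}^T\tilde I_t(S)>4H$. By (2), Markov's inequality and induction, $\mathbb P_S(\tau_j\le T)\le2^{-j}$.

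The summand at time $\tau_j$ is positive, so $\pi_{\tau_j}(S)\ge1/T$. This lets us remove the conditioning:

$$\mathbb P(\tau_j\le T)\le T\,\mathbb E\big[\mathbf 1\{\tau_j\le T\}\pi_{\tau_j}(S)\big]=T\,\mathbb P(\tau_j\le T,\,F\in S)\le T2^{-j}.$$

Take a union bound over $\mathcal A$ and sum the tail. The expected maximum is at most $4H(\log_2(2|\Omega|T)+3)\le CH^2$. ∎

### B.3 Rejection together with approval is informative

Fix $\Delta\in\mathbb D$ with $\epsilon:=\psi(\Delta)>1/T$. Let $\Delta'$ be the largest power of two with $\psi(\Delta')\le\epsilon/16$. Assumption 1 gives

$$\psi(\Delta')>\epsilon/32,\qquad \Delta'\le\Delta/16,\qquad \Delta'\in\mathbb D.$$

Say that $f$ *rejects* $h$, written $f\rhd h$, if both lie in $\mathcal G$ and some $f',h'$ with the same respective summaries satisfy $g_{f'}(x_{h'})>\Delta$. This relation depends only on the summaries. For $f,h\in\mathcal G$, Lemma 1(b) gives

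$$g_f(x_h)>\Delta\ \Longrightarrow\ f\rhd h\ \Longrightarrow\ g_f(x_h)>\Delta/2.\tag{3}$$

Define the approval masses

$$\alpha(f)=p_t\{x:g_f(x)\le\Delta'\},\qquad \beta(x)=\pi_t\{f\in\mathcal G:g_f(x)\le\Delta'\}.$$

Expectations over $f$ and $h$ below refer to independent draws from $\pi_t$.

**Lemma 4.** $\ \mathbb E_{f,h}\big[\mathbf 1\{f\rhd h\}\,\alpha(f)\,\beta(x_h)\big]\le32I_t/\epsilon^2$.

*Proof.* Draw also $f'\sim\pi_t$ and $x\sim p_t$, independently. The left side is the probability of the event

$$f\rhd h,\qquad g_f(x)\le\Delta',\qquad f'\in\mathcal G,\qquad g_{f'}(x_h)\le\Delta'.$$

On this event, (3) and Lemma 1(a) give

$$\psi_t^f(x,x_h)\ge\psi(\Delta/2-2\Delta')\ge3\epsilon/8,\qquad \psi_t^{f'}(x,x_h)\le\psi(2\Delta')\le\epsilon/8 .$$

Since $\mathbb E_f\psi_t^f=\bar\psi_t$, the difference of these two predictions has second moment $2I_t$. Apply Markov's inequality. ∎

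### B.4 Control of one round

Let $r_t(\Delta)=\mathbb P_{f,h}(g_f(x_h)>\Delta)$. Define the summarized sets

$$S_f=\{h:f\rhd h\},\qquad S^h=\{f:f\rhd h\},$$

and put $X_t=\mathbb E_f[\tilde I_t(S_f)+\tilde I_t(S^f)]$.

**Lemma 5.**

$$r_t(\Delta)\le\frac{r_t(\Delta')}{64}+\frac{Cn\sqrt m}{\epsilon}\sqrt{I_t+X_t}+\frac2T+2\pi_t(\mathcal G^c).$$

*Proof.* Let $W=576mn^2/\psi(\Delta')^2\le Cmn^2/\epsilon^2$ and $a_0=2^{-13}$. Put

$$U=\{f:\alpha(f)<a_0\},\qquad V=\{h\in\mathcal G:\beta(x_h)<a_0\}.$$

By (3),

$$r_t(\Delta)\le2\pi_t(\mathcal G^c)+\mathbb E_f[\mathbf 1_{f\notin U}\,\pi_t(S_f)]+\mathbb E_h[\mathbf 1_{h\notin V}\,\pi_t(S^h)]+\pi_t(U)\pi_t(V).\tag{4}$$

*The two middle terms.* Apply Lemma 2 to $S_f$ and $S^h$ whenever their mass is at least $1/T$. In all cases,

$$\begin{aligned}\pi_t(S_f)^2&\le32\,\mathbb E_h[\mathbf 1\{f\rhd h\}\beta(x_h)]+W\tilde I_t(S_f)+T^{-2},\\ \pi_t(S^h)^2&\le32\,\mathbb E_f[\mathbf 1\{f\rhd h\}\alpha(f)]+W\tilde I_t(S^h)+T^{-2}.\end{aligned}$$

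Integrate the first inequality over $f\notin U$, where $1\le\alpha(f)/a_0$. Integrate the second over $h\in\mathcal G\setminus V$, where $1\le\beta(x_h)/a_0$, noting that $S^h$ is empty for $h\notin\mathcal G$. By Lemma 4 and Cauchy–Schwarz, each middle term of (4) is at most $C\sqrt{W(I_t+X_t)}+1/T$.

*The last term.* Let $v=\pi_t(V)$. If $v>0$, Lemma 2 gives $v^2\le32a_0v+WI_t/v$. So $v\ge2^{-7}$ forces $WI_t\ge v^3/2\ge2^{-22}$. Therefore

$$v\le2^{-7}+2^{11}\sqrt{WI_t}.$$

Also $r_t(\Delta')=\mathbb E_f[1-\alpha(f)]\ge\pi_t(U)/2$. Hence $\pi_t(U)\pi_t(V)\le r_t(\Delta')/64+C\sqrt{WI_t}$. ∎

### B.5 Putting everything together

Given $\mathcal F_t$, the true utility has law $\pi_t$. Lemma 3, applied to the family of all sets $S_f$ and $S^f$, gives

$$\mathbb E\sum_tX_t=\mathbb E\sum_t\big[\tilde I_t(S_F)+\tilde I_t(S^F)\big]\le CH^2 .$$

For $\Delta\in\mathbb D$, define

$$Z(\Delta)=\psi(\Delta)\sum_t\mathbb Er_t(\Delta)=\psi(\Delta)\sum_t\mathbb P(g_F(x_t)>\Delta).$$

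If $\psi(\Delta)\le1/T$, then $Z(\Delta)\le1$. Otherwise, sum Lemma 5 over $t$. Using Cauchy–Schwarz, $\mathbb E\pi_t(\mathcal G^c)\le1/T$ and $\psi(\Delta)<32\psi(\Delta')$, we obtain

$$Z(\Delta)\le\tfrac12Z(\Delta')+Cn\sqrt m\,H\sqrt T .$$

Thus $\max_{\mathbb D}Z\le Cn\sqrt m\,H\sqrt T$.

For $0\le g\le B$ we have $\psi(g)\le1/T+2\sum_{\Delta\in\mathbb D}\psi(\Delta)\mathbf 1\{g>\Delta\}$. The two queried actions play symmetric roles, so

$$\mathbb ER(T)\le1+CJn\sqrt m\,H\sqrt T\le CN^2D^{5/2}\ell^6\sqrt T.\qquad∎$$

## C Proof of Theorem 2

Constants may now depend on the kernel and $d$. We regard $F$ as defined on all of $[0,1]^d$, with gaps taken relative to $\mathcal X$. The Matérn RKHS $\mathcal H$ is the Sobolev space $H^s$ with $s=\nu+d/2$, up to equivalence of norms (Wendland, 2005).

### C.1 Few cubes compete for the maximum

**Lemma 6.** Let $\ell\ge1$, and divide $[0,1]^d$ into at most $e^\ell$ equal cubes of side $R$. For a Matérn prior, with probability at least $1-e^{-10\ell}$, at most $C\ell$ cubes meet $\{x\in\mathcal X:g_F(x)\le cR^\nu/\sqrt\ell\}$.

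*Proof.* Color the cubes by their grid indices modulo $3$, and fix one of the $3^d$ colors. For each cube $Q$ of this color that meets $\mathcal X$, let $\varphi_Q$ be a rescaled copy of a fixed smooth bump. Choose it equal to $1$ on $Q$ and supported in the concentric doubled cube.

The supports are disjoint. So $\|\sum a_Q\varphi_Q\|_{H^j}\le CR^{d/2-j}\|a\|$ for integers $j\le\lceil s\rceil$, and for $j=s$ by interpolation. With $\tau=c_1R^\nu$ and $c_1$ small, this gives $\|\tau\sum a_Q\varphi_Q\|_{\mathcal H}\le\|a\|$.

Taking adjoints shows that the covariance kernel minus $\tau^2\sum\varphi_Q\otimes\varphi_Q$ is positive semidefinite. We may therefore write

$$F=F_1+\tau\sum_Q\xi_Q\varphi_Q,$$

where the $\xi_Q$ are independent standard Gaussians, independent of the continuous process $F_1$. The normalized maxima $\tau^{-1}\max_{Q\cap\mathcal X}F$ equal $m_Q+\xi_Q$, where $m_Q$ depends only on $F_1$.

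Set $A=C\sqrt\ell$, $b=\lceil C\ell\rceil$ and $\delta=1/(2A+4)$. We may assume there are more than $b$ such cubes. Condition on $F_1$, on which $b$ normalized maxima are largest, and on all remaining values. Let $y$ be the largest remaining value. The top $b$ variables $\xi_Q$ are then independent Gaussians conditioned to exceed $y-m_Q$.

If more than $b$ values lie within $\delta$ of the largest, all of the top $b$ lie in $[y,y+\delta]$. Unless some $\xi_Q$ exceeds $A$, each of their thresholds $y-m_Q$ is at most $A$. The Gaussian hazard rate at $u$ is at most $\max(u,0)+1$. For such thresholds, each value lands in $[y,y+\delta]$ with conditional probability at most $\delta(A+2)=1/2$.

The total failure probability is at most $3^d(2^{-b}+e^{\ell-A^2/2})\le e^{-10\ell}$. Finally, a cube meeting $\{g_F\le\tau\delta\}$ has normalized maximum within $\delta$ of the largest one in its color. ∎

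### C.2 Local polynomial approximation

**Lemma 7.** Let $\ell\ge1$, and divide $[0,1]^d$ into at most $e^\ell$ equal cubes of side $r$. For a Matérn prior, with probability at least $1-e^{-10\ell}$, on every cube $F$ is uniformly within $Cr^\nu\sqrt\ell$ of a polynomial of degree at most $\lceil s\rceil$.

*Proof.* For $Q=x_Q+r[0,1]^d$, let $P_Q$ be the $L^2(Q)$ projection onto these polynomials. Define

$$(\Lambda h)(u)=r^{-\nu}(h-P_Qh)(x_Q+ru),\qquad u\in[0,1]^d.$$

On the unit cube, the $H^s$ norm of a function minus its polynomial projection is at most a constant times its $H^s$ seminorm (Dupont and Scott, 1980). That seminorm scales by $r^{s-d/2}=r^\nu$. By Sobolev embedding, $\|\Lambda h\|_{C^a}\le C\|h\|_{\mathcal H}$ for $a=\min(\nu,1)/2$.

The standard deviation of a continuous linear functional of $F$ equals its dual norm on $\mathcal H$. So $\Lambda F$ has bounded variance, and its increments have standard deviation at most $C|u-u'|^a$, uniformly in $Q$ and $r$. Dudley's bound and Gaussian concentration give

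$$\mathbb P(\|\Lambda F\|_\infty>C+z)\le2e^{-z^2/C}.$$

A union bound over the cubes finishes the proof. ∎

### C.3 Verifying Assumption 2

**Matérn kernels.** Let $\phi$ be the normalized vector of monomials of degree at most $\lceil s\rceil$, so that $D$ is a constant. Set $B=K=\lceil(2LT)^{C'}\rceil$. For each $\Delta\in\mathbb D$, choose two side lengths:

- $R\le1$ is the smallest power of two with $cR^\nu/\sqrt\ell\ge\Delta$, or $R=1$ if there is none;
- $r\le R$ is the largest power of two with $Cr^\nu\sqrt\ell\le\eta\Delta$.

Let $\mathcal P_\Delta$ be the partition of $\mathcal X$ induced by the grid of side $r$. Since $\eta\asymp\ell^{-1/2}$,

$$R/r\le C\ell^{3/(2\nu)},\qquad 1/r\le C(\ell LT)^{1/\nu}.$$

For a large enough constant $C'$, there are at most $K\le e^\ell$ cells.

Let $\mathcal G$ be the event that Lemmas 6 and 7 hold at all these scales and $\|F\|_\infty\le C\sqrt\ell$. Its complement has probability at most $(2J+1)e^{-10\ell}\le1/T$.

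On $\mathcal G$, the polynomial approximating $g_F$ on a cell is bounded by $C\sqrt\ell$ on the corresponding cube. Its coefficient norm is therefore at most $C\sqrt\ell\,r^{-\lceil s\rceil}$, which is at most $B$ for large $C'$. The number of active cells is at most

$$N=C\ell\,(R/r)^d\le C\ell^{1+3d/(2\nu)}.$$

Since $\ell\le C\log(2LT)$, Theorem 1 gives the claim.

**SE kernels.** For lengthscale $\lambda$, up to a constant amplitude,

$$F=\sum_{\gamma\in\mathbb N^d}\xi_\gamma\phi_\gamma,\qquad \phi_\gamma(x)=e^{-|x|^2/(2\lambda^2)}\frac{x^\gamma}{\lambda^{|\gamma|}\sqrt{\gamma!}},\qquad\sum_\gamma\phi_\gamma^2=1,$$

with independent standard Gaussian coefficients. With probability at least $1-1/T$, we have $|\xi_\gamma|\le C\sqrt{\log T+|\gamma|}$ for all $\gamma$.

The norms $\|\phi_\gamma\|_\infty$ on the cube decay faster than geometrically. Truncating at $|\gamma|\le C\log(2LT)$ thus leaves an error below $\eta/(32LT)$. After appending a constant feature, Assumption 2 holds with $N=K=1$, $D\le C\log^d(2LT)$ and polylogarithmic $B$. Apply Theorem 1. ∎

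## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Let $Y$ be the stationary Matérn process on $[-1,2]^d$, and put $G=\max Y-Y$. Let $b=\min(\nu,2)$, and fix a noninteger $a\in(0,b)$. There are constants $A,p_0>0$ such that, for each small $\Delta$, the following hold together with probability at least $p_0$:

1. All maximizers of $Y$ lie in $[1/4,3/4]^d$.
2. $\|Y\|_{C^a}\le A$.
3. $\mathrm{vol}\{G\le\Delta\}\le A\Delta^{d/b}\log^A(1/\Delta)$.

Property 1 has positive probability because the process has full support among continuous functions. The norm in property 2 is almost surely finite. For $\nu\le2$, property 3 has probability tending to one by Lemma 6, after rescaling and with $\ell\asymp\log(1/\Delta)$.

For $\nu>2$, the paths are $C^2$. Linear functions belong to the RKHS on the cube. As in Lemma 6, we can write $Y=Y_1+c\langle\xi,x\rangle$ with an independent standard Gaussian vector $\xi$. Sard's theorem, applied to $\nabla Y_1$, shows that almost surely every interior critical point of $Y$ is nondegenerate. Under property 1, this gives property 3 with an almost surely finite constant. Taking $A$ large proves the claim in both cases.

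Let $U$ be independent and uniform on $[0,r]^d$, where $r^a=c_1T^{-1/2}$. Then $F=Y(\cdot+U)$ has the prior law. Put $\Delta=r^b/\log^{C}(1/r)$, with $C$ large enough that property 3 gives $\mathrm{vol}\{G\le\Delta\}\le r^d/4$.

Condition on a path $Y$ with all three properties. For large $T$ we have $g_F(x)=G(x+U)$. For $x\in\mathcal X$ and $u,u'\in[0,r]^d$,

$$|G(x+u)-G(x+u')|^2\le Cr^a\big(r^a+G(x+u)\big).\tag{5}$$

For $a<1$, this follows from Hölder continuity. For $1<a<2$, take a step of length $\min(G^{1/a},1/2)$ against the gradient and use $G\ge0$. This gives $|\nabla G|\le CG^{1-1/a}$ at $x+u$. Taylor's formula and $rG^{1-1/a}\le r^a+\sqrt{r^aG}$ then yield (5).

Let $P_u$ and $R_u$ be the law of the history and the expected regret when $U=u$. If $R_u\ge\sqrt T$ for all $u$, the conditional regret is at least $\sqrt T$. Otherwise, fix $u$ with $R_u<\sqrt T$.

The divergence between two logistic Bernoulli laws is at most one eighth of their squared logit difference. Gaps are at most $2A$, so $g\le C\psi(g)$. By (5) and the chain rule,

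$$\mathrm{KL}(P_u\|P_{u'})\le Cr^a(Tr^a+R_u)\le C(c_1^2+c_1).$$

For small $c_1$, every $P_{u'}$ is therefore within $1/4$ of $P_u$ in total variation.

If $x_t$ were drawn under $P_u$, independently of $U$, the event $G(x_t+U)\le\Delta$ would have probability at most $1/4$. Its true probability is thus at most $1/2$, and the conditional regret is at least $cT\Delta$. Averaging over $Y$ gives

$$\mathbb ER(T)\ge c\,p_0\,T^{1-b/(2a)}/\log^CT .$$

Choosing $a$ close enough to $b$ proves the theorem. ∎

### D.2 Proof of Theorem 4

Put $K=2qT$, $A=\log(8qT)$ and $\rho=T^{-1/q}/8$. The actions are $0,1,\dots,K$. Every utility vanishes at action $0$, and for $1\le i,j\le K$,

$$f_0(i)=-A,\qquad f_j(i)=A\big(1-2(i-j)^2\big).$$

These are linear in the features $\phi(0)=0$ and $\phi(i)=(1,i/K,i^2/K^2)/\sqrt3$, with parameter norms at most $CAK^2$. The maximizer of $f_j$ is $j$. Give $f_0$ prior weight $1$ and every other $f_j$ weight $\rho/K$, and normalize.

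Call a round *ordinary* if a slot holding action $0$ wins. In such a round, the likelihood ratio of any $f_j$ to $f_0$ is at most $1+qe^{-A}=1+1/(8T)$. It is at least $1$ if $j$ was not shown, since $f_j(i)\le f_0(i)$ for $i\ne j$.

At most $K/2$ actions are ever shown. So, while all rounds are ordinary, the posterior odds against $f_0$ stay in $[\rho/2,2\rho]$. Each slot then holds a nonzero action with probability in $[\rho/4,2\rho]$.

Suppose $F=f_0$, which has probability at least $1/2$. After an ordinary history, the next round fails to be ordinary with probability at most

$$(2\rho)^q+qe^{-A}\le1/(4T).$$

Hence each round follows an ordinary history with probability at least $3/4$. A nonzero action costs $\mu(A)-1/2\ge1/4$. The Bayesian regret is at least

$$\frac12\cdot T\cdot\frac34\cdot\frac\rho4\cdot\frac14\ \ge\ \frac{T^{1-1/q}}{400}.\qquad∎$$
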